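# THE STABLE PATH OF THE DISCRETE TIME CRRA–COBB–DOUGLAS GROWTH PROBLEM: DIFFERENTIAL TRANSCENDENCE OUTSIDE THE BROCK–MIRMAN CASE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The deterministic discrete time one-sector growth problem with constant relative risk aversion (CRRA) utility, Cobb–Douglas technology and geometric depreciation is considered. It is proved that the optimal feedback satisfies an algebraic differential equation if and only if utility is logarithmic and depreciation is complete. No genericity or arithmetic condition is imposed on the parameters. In all the remaining cases, therefore, neither the feedback nor the value function can be obtained from elementary functions and solutions of algebraic differential equations by finitely many algebraic operations, compositions, inversions and quadratures.

## 1. INTRODUCTION

Infinite horizon models of macroeconomics are nearly always solved by approximation. Brunovský and Zákopčan [6], who justify the linear-quadratic approximation, motivate it by the observation that stable paths are seldom available in closed form. For the benchmark growth model one closed form is known, that of Brock and Mirman [5], and it is commonly taken for granted that there is no other. To our knowledge this has not been proved. We prove it here, for a wide notion of closed form.

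The problem is the following. Let

$$0<a<1,\qquad 0<\beta<1,\qquad \sigma>0,\qquad 0\le b\le 1, \tag{1}$$

where $1-b$ is the depreciation rate. Put $G(k)=k^a+bk$. Put $U(c)=c^{1-\sigma}/(1-\sigma)$ for $\sigma\neq1$ and $U(c)=\log c$ for $\sigma=1$. Given the initial wealth $y_0>0$, one maximizes $\sum_{j\ge0}\beta^jU(c_j)$ subject to

$$c_j+k_j=y_j,\qquad y_{j+1}=G(k_j),\qquad c_j,k_j>0. \tag{2}$$

A productivity constant in front of $k^a$ can be removed by a change of units. We denote the value function by $V$ and the optimal feedback by $c=\hat c(y)$. In the *Brock–Mirman case* $\sigma=1$, $b=0$ one has $\hat c(y)=(1-a\beta)y$.

An analytic function $h$ is called *differentially algebraic* if $P(y,h,h',\dots,h^{(n)})=0$ for some $n$ and some nonzero polynomial $P$ with complex coefficients. Otherwise it is *differentially transcendental*. The first class is closed under algebraic operations, differentiation, integration, composition and inversion [10]. It contains the powers with arbitrary exponents, all elementary functions, and the hypergeometric, Bessel, Lambert, elliptic and Painlevé functions.

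Our main result, Theorem 5.1, says that for parameters satisfying (1) the feedback $\hat c$ is differentially algebraic only in the Brock–Mirman case.

Theorems of this type go back to Hölder's theorem on the gamma function [8]. They are known for linear difference equations [1] and for conjugacies of rational maps of one variable [11], [3]. Those results do not apply here, since the graph of $\hat c$ is the stable manifold of a nonlinear map of the plane which, for irrational $a$ or $\sigma$, is not even algebraic. Two of our tools are borrowed. The use of logarithmic differential forms in Section 3 follows Ax [2] and Rosenlicht [12]. The idea of finding obstructions in the expansion along an invariant curve, and in its monodromy, comes from the theory of nonintegrability [15], [7].

In Section 2 we parametrize the stable path. Section 3 treats the case in which $a$ or $\sigma$ is irrational, and Section 4 the case in which both are rational. The classification and its consequences are in Section 5. Section 6 comments on the scope of the result and on continuous time.

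## 2. THE STABLE PATH

Denote $R(k)=(\beta G'(k))^{1/\sigma}$. The Euler equation and the constraints read

$$c_{j+1}=c_jR(k_j),\qquad k_{j+1}+c_{j+1}=G(k_j). \tag{3}$$

Solving them backwards, we obtain a real analytic map $T:(k_{j+1},c_{j+1})\mapsto(k_j,c_j)$ of the open positive quadrant into itself. It has a unique fixed point $(\bar k,\bar c)$, determined by $\beta G'(\bar k)=1$. A dot denotes $d/dt$.

**Proposition 2.1.** *There are $\lambda\in(0,1)$ and positive analytic functions $k(t),c(t)$ on $\mathbb R$, with positive derivatives, such that $k_j=k(\lambda^jt)$, $c_j=c(\lambda^jt)$ satisfy (3). The functions $k$ and $y=k+c$ map $\mathbb R$ onto $(0,\infty)$. These sequences are the unique optimal ones for $y_0=y(t)$. Moreover, $\hat c$ and $V$ are analytic and $V'=\hat c^{-\sigma}$.*

*Proof.* The characteristic polynomial of the linearization of (3) at the fixed point takes the value $1/\beta>0$ at $0$ and $\bar cR'(\bar k)<0$ at $1$. So the fixed point is a saddle with an eigenvalue $\lambda\in(0,1)$. The corresponding eigenvector has positive entries. Poincaré's parametrization of the analytic stable manifold gives $k(t),c(t)$ for small $t$. We extend them by

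$$k(t)=G^{-1}(y(\lambda t)),\qquad c(t)=c(\lambda t)/R(k(t)).$$

Since $R$ decreases, the derivatives remain positive.

A finite limit as $t\to+\infty$ would be a second fixed point, so $y$ and $k$ tend to infinity. Let $(k_*,c_*)$ be the limit as $t\to-\infty$. If $k_*>0$, then $R(k_*)>1$ forces $c_*=0$ and $G(k_*)=k_*$. This contradicts $G(k_*)/k_*>G'(k_*)>1$. Hence $k_*=0$ and $y\to0$.

For any feasible $\tilde c_j,\tilde k_j$ with the same $y_0$, concavity and (3) give

$$\sum_{j\le N}\beta^j\big(U(\tilde c_j)-U(c_j)\big)\le\beta^Nc_N^{-\sigma}(k_N-\tilde k_N)\le\beta^Nc_N^{-\sigma}k_N\to0 .$$

This proves optimality, and strict concavity gives uniqueness. Finally, the $t$-derivative of $V(y(t))=\sum\beta^jU(c(\lambda^jt))$ telescopes to $c^{-\sigma}\dot y$. □

**From here to the end of Section 4 the Brock–Mirman case is excluded.**

Put $v(y)=yV'(y)$, and let $y_+=G(y-\hat c(y))$ be the successor of $y$. By (3),

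$$v(y)=c^{1-\sigma}+\beta\,\frac{kG'(k)}{G(k)}\,v(y_+),\qquad a\le\frac{kG'(k)}{G(k)}<1. \tag{4}$$

We record three bounds.

- If $\sigma<1$, then $V\ge0$ and $v(y)\le V(y)-V(0+)$. So $V$ is bounded near $0$ and $v(0+)=0$.
- If $\sigma>1$, then $V\le0$ and $v(y)\le-2V(y/2)$. So $V$ and $v$ are bounded near $\infty$.
- If $\sigma=1$, iteration of (4) gives $v\le1/(1-\beta)$.

Define

$$A(t)=\sigma^{-1}k(t)^a\,V'(G(k(t))),\qquad B(t)=V(G(k(t))).$$

**Proposition 2.2.**

(i) *The ratio $\hat c(y)/y$ is not constant.*

(ii) *The function $\log k(t)$ is not a polynomial. If $b>0$, neither is $\log G'(k(t))$.*

(iii) *If $b>0$, then $A$ is not a polynomial. If $\sigma\ne1$, then $B$ is not a polynomial. If $b=0$, no nontrivial complex linear combination of $A$ and $B$ is a polynomial.*

*Proof.* (i) If $\hat c=Cy$, then (3) gives $((1-C)(b+s))^\sigma=\beta(b+as)$ for all $s=k^{a-1}>0$. Letting $s\to\infty$ we get $\sigma=1$ and $1-C=a\beta$, and then $b=0$.

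(ii) For $b>0$ the function $\log G'(k(t))$ is nonconstant and bounded as $t\to+\infty$, so it is not a polynomial.

Suppose that $\kappa=\log k$ is a polynomial. Then $g=b+ae^{(a-1)\kappa}$ and $c(\lambda t)=G(k(t))-k(\lambda t)$ are entire. The logarithmic derivative of the Euler equation gives

$$\sigma\operatorname{ord}_{\lambda t}c=\sigma\operatorname{ord}_tc+\operatorname{ord}_tg .$$

A zero $t$ of $c$ or $g$ would thus produce zeros $\lambda^jt$ of $c$, contrary to $c(0)\ne0$. Since $g$ has no zeros, $b=0$. Since $e^{a\kappa(t)}-e^{\kappa(\lambda t)}$ has no zeros, $a\kappa(t)-\kappa(\lambda t)$ is constant. This means that $k/y$ is constant, contrary to (i).

(iii) We have $0<\sigma A\le v(G(k))$. By the bounds above, each function in question is bounded on a half-line. It therefore suffices to show that it is not constant. For $B$ this is clear.

If $b=0$, a constant combination makes $V'$, and hence $\hat c$, a multiple of a power of $y$. Since $0<\hat c<y$ on $(0,\infty)$, this contradicts (i).

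If $b>0$ and $A$ is constant, then $\hat c(G(k))=Ck^{a/\sigma}$. The successor $k_+$ of $k$ then satisfies

$$k_+=G(k)-Ck^{a/\sigma},\qquad k_+^a=\beta G'(k_+)k^a .$$

As $k\to0$, the second equation gives $k_+/k^a\to a\beta\in(0,1)$. The first allows this only for $\sigma=1$. As $k\to\infty$ we then obtain $b^a=\beta b$, which is false. □

## 3. IRRATIONAL EXPONENTS

Let $\mathcal M$ be the field of germs of meromorphic functions of $t$ at $0$. For $h\in\mathcal M$ write $h_j(t)=h(\lambda^jt)$. If $h$ is holomorphic and not a polynomial, then $h_0,h_1,\dots$ are linearly independent modulo constants, by Vandermonde's determinant. The same holds for formal series, with $\lambda$ replaced by any nonzero number that is not a root of unity.

The feedback is differentially algebraic exactly when the field

$$L=\mathbb C\big(k,\,c,\,dk/dc,\,d^2k/dc^2,\dots\big)\subset\mathcal M$$

has finite transcendence degree over $\mathbb C$.

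Let $\Omega$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $\mathbb C$. It carries the Lie derivative $\mathcal L(f\,dh)=\dot f\,dh+f\,d\dot h$. A form killed by $\mathcal L$ is called *horizontal*. We use the following facts [2], [12].

**F1:** Elements of $\mathcal M$ are algebraically independent over $\mathbb C$ if and only if their differentials are linearly independent over $\mathcal M$.

**F2:** Horizontal forms that are linearly independent over $\mathbb C$ are linearly independent over $\mathcal M$.

**F3:** If $x_i\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum x_i\,df_i/f_i=0$ in $\Omega$, then all $f_i$ are constant.

Put $z=k^a$, $g=G'(k)=b+az/k$ and $R=(\beta g)^{1/\sigma}$. The forms

$$\omega_j=\frac{dz_j}{z_j}-a\frac{dk_j}{k_j},\qquad \eta_j=\frac{dR_j}{R_j}-\frac1\sigma\frac{dg_j}{g_j}$$

are horizontal, because $\mathcal L(df/f)=d(\dot f/f)$.

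**Proposition 3.1.** *Let $L$ have finite transcendence degree $d$. For all $0\le i<n$ the tensor*

$$\sum_{j=i}^{n-1}\beta^{j+1}\big(\dot A_j\otimes\omega_j+\dot B_j\otimes\eta_j\big)\in\mathcal M\otimes_{\mathbb C}\Omega \tag{5}$$

*has rank at most $2d$.*

*Proof.* For $f\in L$ put $\delta_jf=df_j-(\dot f_j/\dot c_j)\,dc_j$. One has $\mathcal L\delta_jf=\dot c_j\,\delta_j(df/dc)$, where $df/dc=\dot f/\dot c\in L$. So these forms span an $\mathcal L$-invariant space $N_j$, of dimension at most $d$. It contains

$$\phi_j=c_j^{-\sigma-1}(\dot c_j\,dk_j-\dot k_j\,dc_j).$$

In this expression $k_j$ may be replaced by $y_j$. From (3) we have

$$dy_{j+1}=g_j\,dk_j+z_j\omega_j,\qquad 
\frac{dc_{j+1}}{c_{j+1}}=\frac{dc_j}{c_j}+\eta_j+\frac{az_j}{\sigma g_jk_j}\Big(\omega_j+(a-1)\frac{dk_j}{k_j}\Big).$$

Substituting, and using $\beta g_jc_{j+1}^{-\sigma}=c_j^{-\sigma}$, we obtain

$$\phi_j-\beta\phi_{j+1}=\beta(\dot A_j\omega_j+\dot B_j\eta_j).$$

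Hence multiplication sends (5) to $\beta^i\phi_i-\beta^n\phi_n\in N_i+N_n$.

Write (5) as $\sum_{l=1}^rf_l\otimes\chi_l$, with the $f_l$ independent over $\mathbb C$ and the $\chi_l$ horizontal and independent over $\mathbb C$. Applying powers of $\mathcal L$ gives $\sum_lf_l^{(s)}\chi_l\in N_i+N_n$ for every $s$. The Wronskian of the $f_l$ is nonzero, so each $\chi_l$ lies in $N_i+N_n$. By **F2**, $r\le2d$. □

**Theorem 3.1.** *If $a$ or $\sigma$ is irrational, and the problem is not the Brock–Mirman one, then $\hat c$ is differentially transcendental.*

*Proof.* Suppose that $L$ has finite transcendence degree.

Let $\psi$ be a field automorphism of $\mathbb C$. For a holomorphic germ $h$, let $h^\psi$ be the formal series obtained by deleting the constant term and applying $\psi$ to the other coefficients. By **F3**, the rule $df/f\mapsto(\log f)^\psi$ defines a $\mathbb C$-linear map $\Pi$ on the span of the forms $df/f$ with $f$ holomorphic and $f(0)\neq0$. We have

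$$\Pi\omega_j=(\psi(a)-a)(\log k_j)^\psi,\qquad \Pi\eta_j=\big(\psi(1/\sigma)-1/\sigma\big)(\log g_j)^\psi. \tag{6}$$

By Proposition 2.2(ii), the series $(\log k_j)^\psi$ are linearly independent. So are the $(\log g_j)^\psi$ if $b>0$. Recall that every irrational number is moved by some $\psi$.

Suppose first that $b=0$, or that one of $a,\sigma$ is rational. Choose $\psi$ moving an irrational exponent, and apply $\Pi$ to the second factor of (5). The result has the form

$$\sum_j\beta^{j+1}\dot E_j\otimes(\log h_j)^\psi .$$

Here, up to a nonzero factor:

- if $b>0$ and $\sigma$ is rational, $E=A$ and $h=k$;
- if $b>0$ and $a$ is rational, $E=B$ and $h=g$;
- if $b=0$, then $h=k$ and $E$ is a nontrivial combination of $A$ and $B$, because $\log g=(a-1)\log k+\log a$.

By Proposition 2.2(iii) the $\dot E_j$ are independent. The rank is therefore $n-i$, contrary to Proposition 3.1.

It remains to treat $b>0$ with both exponents irrational. Adjoin to $L$, one at a time, the elements $z_0,R_0,z_1,R_1,\dots$. All the resulting fields are stable under $D=d/dc_0$. If each element were algebraic over the preceding field, then by **F1** and **F2** the $\eta_j$ would span a finite dimensional complex space. This contradicts (6). So one of the elements is transcendental over the preceding field.

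We claim that all the later ones are transcendental too. Let $K$ be a $D$-stable field, let $s$ be transcendental over $K$, and let $Ds=\alpha+\alpha's$ with $\alpha,\alpha'\in K$, $\alpha\ne0$. If $h\neq0$ is algebraic over $K(s)$, its Puiseux expansion in $s$ shows that $Dh/h=r\alpha/s+\cdots$ with $r$ rational. Hence an irrational power of $s$ is transcendental over $K(s)$. We apply this twice.

To pass from $z_j$ to $R_j$, take $s=g_j$. Then $Ds=(a-1)(s-b)Dk_j/k_j$, and $\alpha\ne0$ because $b>0$.

To pass from $R_j$ to $z_{j+1}$, take $s=k_{j+1}=y_{j+1}-c_jR_j$. Then

$$Ds=Dy_{j+1}-(y_{j+1}-s)\,Dc_{j+1}/c_{j+1},$$

where $y_{j+1}$ and $Dc_{j+1}/c_{j+1}$ belong to the field preceding $R_j$. Here $\alpha\neq0$ by Proposition 2.2(i). This proves the claim.

By **F1**, the forms $\omega_j,\eta_j$ with $j\ge i$ are now linearly independent for some $i$. Since the $\dot B_j$ are independent, (5) has rank at least $n-i$. This again contradicts Proposition 3.1. □

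## 4. RATIONAL EXPONENTS

In this section $a$ and $\sigma$ are rational, so $T$ is algebraic. We first exclude algebraic equations, and then differential equations of positive order.

**Proposition 4.1.** *The function $\hat c$ is not algebraic.*

*Proof.* Suppose that it is. Then it has a Puiseux expansion at $y=0$. As $y\to0$ we have $y_+\to0$ and $\hat c(y_+)/\hat c(y)=R(k)\to\infty$. Hence $y_+/y\to\infty$.

*The case $\sigma\le1$.* Put $\tilde v=v$ if $\sigma<1$, and $\tilde v=v-1/(1-a\beta)$ if $\sigma=1$. In both cases $\tilde v>0$ and $\tilde v(0+)=0$. For $\sigma=1$ this follows by iterating (4), since then $b>0$, so that $kG'/G$ exceeds $a$ and tends to $a$ at $0$. Being algebraic, $\tilde v$ is asymptotic to a multiple of a positive power of $y$. Thus $\tilde v(y_+)/\tilde v(y)\to\infty$. But (4) gives $\tilde v(y)\ge a\beta\,\tilde v(y_+)$, a contradiction.

*The case $\sigma>1$.* Put $p=(1-a)/\sigma$ and $e=1-a-p\in(0,1)$. Let $n_c,n_k$ be the orders of $c,k$ in $y$. The smaller of them is $1$, and (3) gives $an_kn_c=n_c-pn_k$. The value $n_k=1$ would give $n_c=1/\sigma<1$. So $n_c=1$ and $n_k=1/(1-e)$. Consequently, for some $C>0$,

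$$r:=k/c=Xf(X),\qquad X=Ck^e,\qquad f(X)=1+\sum_{x\in S}f_xX^x .$$

Here $S$ is a set of positive rationals with a common denominator, and $f_x\ne0$ on $S$. We put $f_x=0$ for $x\notin S$.

*Step 1: a recursion for the coefficients.* Mark the preceding date by a minus sign, and put

$$w=k_-^{1-a},\quad H=(1+bw)(1+bw/a)^{-1/\sigma},\quad \gamma=\frac e{1-e},\quad Z=C^{1+\gamma}k_-^{a\gamma}.$$

The equations $y=G(k_-)$ and $c=c_-R(k_-)$ give $C=(a\beta)^{1/\sigma}$ and

$$1+r=Hf(X_-),\qquad Z=X\Big[\frac{1+r}{(1+bw)f(X)}\Big]^\gamma. \tag{7}$$

Furthermore $Z=KX_-^\theta$ for some $K>0$, and $w$ is a multiple of $Z^\mu$, where

$$\theta=\frac a{a+p}\in(0,1),\qquad \mu=\frac\sigma{(\sigma-1)\theta}>\frac1\theta .$$

From (7),

$$\frac{f(X_-)-1}Z=\frac{H^{-1}-1}Z+H^{-1}f(X)^{1+\gamma}(1+r)^{-\gamma}(1+bw)^\gamma. \tag{8}$$

The right side tends to $1$. Hence $\min S=\theta$ and $f_\theta=K$.

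Solve the second equation of (7) for $X/Z$ by iteration. The last term of (8) becomes a power series in the quantities $f_xZ^x$ $(x\in S)$, $Z$ and $Z^\mu$. Its linear part is $(1+\gamma)\sum f_xZ^x-\gamma Z+\text{const}\cdot Z^\mu$. If only $q=f_\theta Z^\theta$ is retained, then $f=1+qf^{\gamma\theta}$, and

$$f^{1+\gamma}=1+(1+\gamma)q+(1+\gamma)\gamma(\theta+\tfrac12)q^2+\cdots. \tag{9}$$

Comparing the coefficients of $Z^x$ in (8), for $x>0$, we obtain

$$K^{-1-x}f_{\theta(1+x)}=(1+\gamma)f_x-\gamma\,\mathbf 1_{x=1}+h_x+N_x. \tag{10}$$

The last two terms have the following properties.

- $h_x$ is the coefficient of $Z^x$ in $(H^{-1}-1)/Z$. It vanishes unless $x+1$ is a positive integer multiple of $\mu$.
- For $b>0$, $h_{\mu-1}=0$ only if $a\sigma=1$. In that case $\mu=1/(1-\theta)$.
- $N_x=0$ unless $x=\mu$ or $x$ is a sum of at least two elements of $S\cup\{1,\mu\}$.

For $b=0$ all the terms involving $\mu$ are absent.

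*Step 2: a first chain of exponents.* Choose a prime whose absolute value $|\cdot|$ on $\mathbb Q$ satisfies $|\theta|>1$. If $\theta\ne1/2$, the denominator of $\theta$ is at least $3$, and we also require $|2\theta|>1$. The norms of the elements of $S$ have a maximum $M$. We repeatedly use the following consequence of the ultrametric inequality:

> If $x$ is a sum of at least two elements of $S\cup\{1,\mu\}$, then some summand has norm at least $|x|$ and is at most $x-\theta$.

Put $x_j=\theta+\dots+\theta^j$, so that $x_{j+1}=\theta(1+x_j)$ and $|x_j|=|\theta|^j$. Consider the assertion

$(\mathrm C_j)$: $x_j$ is the least element of $S$ of norm greater than $|\theta|^{j-1}$.

Assertion $(\mathrm C_1)$ holds. Assume $(\mathrm C_j)$, and assume $b=0$ or $x_j<\mu-1$. For $0<x\le x_j$ with $|x|>|\theta|^{j-1}$, the right side of (10) is $(1+\gamma)f_x$. This yields $(\mathrm C_{j+1})$.

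Since $M$ is finite, the induction must stop. Hence $b>0$, there is a first $J$ with $x_J\ge\mu-1$, and $(\mathrm C_1),\dots,(\mathrm C_J)$ hold. In particular $1/\theta<\mu<1/(1-\theta)$. Therefore $\theta>1/2$ and $h_{\mu-1}\ne0$.

If $|\mu|<M$, apply (10) to the least $x\in S$ of norm $M$. It gives $\theta(1+x)\in S$, an element of norm greater than $M$. So $|\mu|\ge M$, and $\theta\mu\notin S$.

Now apply (10) to $x=\mu-1$. The nonzero term $h_{\mu-1}$ must cancel. So $S$ contains an element which is at most $\mu-1$ and has norm at least $|\mu|$. By $(\mathrm C_J)$ this element is at least $x_J$. We conclude that

$$\mu-1=x_J,\qquad M=|\theta|^J .$$

*Step 3: a second chain.* Put $x_j'=x_j+\theta^j$. Then $x_{j+1}'=\theta(1+x_j')$ and $|x_j'|=|2\theta^j|>|\theta|^{j-1}$. In particular $x_{J+1}'\notin S$.

For $1\le j\le J$ we have $x_j'<\mu$ and $x_j'\ne\mu-1$, so $h_{x_j'}=0$. For $2\le j\le J$ we also have $N_{x_j'}=0$, by $(\mathrm C_j)$ and $x_j'<x_j+\theta$. Descending in (10), we get $f_{x_2'}=0$. At $x=x_1'=2\theta$, equations (9) and (10) then give

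$$f_{2\theta}=-\gamma(\theta+\tfrac12)K^2 .$$

At $x=1<2\theta$ we have $h_x=N_x=0$, so (10) gives $(1+\gamma)f_1=\gamma(\tfrac12-\theta)\ne0$. Hence $1\in S$.

Let $s\le1$ be the least element of $S$ of norm at most $1$. Then $s>\theta$, and $x=s/\theta-1$ satisfies $0<x<s$ and $|x|\le1$. Every term on the right of (10) vanishes at this $x$. So $f_s=0$, a contradiction. □

For the rest of the section suppose that $\hat c$ is differentially algebraic. We write $T$ as a perturbation of a linear map. In coordinates $(x,u)$ specified below, let $T_\varepsilon$ be the map $T$ after the substitution $u\mapsto\varepsilon^hu$. We shall have $T_\varepsilon=\Phi\circ T_0$ with $\Phi=\mathrm{id}+O(\varepsilon)$. Thus

$$T_\varepsilon^j=T_0^j\circ\Psi_j,\qquad \Psi_j=\Phi_j\circ\dots\circ\Phi_1,\qquad \Phi_l=T_0^{-l}\Phi T_0^l=\mathrm{id}+\varepsilon Y_l+O(\varepsilon^2).$$

*Coordinates for $b>0$.* Take $x=k/c$, $u=c$ and $h=1/(a-1)$. The substitution replaces $G$ by $G_\varepsilon(k)=bk+\varepsilon k^a$. With $\rho=(\beta b)^{1/\sigma}$ and $\varphi(k)=G_\varepsilon^{-1}(bk)$,

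$$T_0(k,c)=\Big(\frac{k+c}b,\frac c\rho\Big),\qquad \Phi(k,c)=\big(\varphi(k),\,c\,\varphi'(k)^{1/\sigma}\big).$$

For $l\in\mathbb Z$ the function $x\circ T_0^l$ is a multiple of $x+s_l$, where $s_0=0$ and $s_{l+1}-s_l=(b/\rho)^l$. The $s_l$ are distinct. Up to a nonzero constant factor,

$$Y_l=(\sigma-a)u^{a-1}f_l\,\partial_x+u^af_l'\,\partial_u,\qquad f_l=(x+s_l)^a. \tag{11}$$

*Coordinates for $b=0$.* Take $x=\log y$, $u=cy^{-1/\sigma}$ and $h=1$. Put $\nu=1/\sigma-1\ne0$. Then

$$T_0(x,u)=\big(x/a,\ (a\beta)^{-1/\sigma}u\big),\qquad \Phi(x,u)=\big(x+\log(1+\varepsilon ue^{\nu x}),\ u(1+\varepsilon ue^{\nu x})^{-1/\sigma}\big).$$

Up to a nonzero constant factor,

$$Y_l=uf_l\,\partial_x-(1-\sigma)^{-1}u^2f_l'\,\partial_u,\qquad f_l=\exp(\nu a^{-l}x). \tag{12}$$

Put $\hat x=x$ if $b>0$ and $\hat x=e^x$ if $b=0$. Write $u_r=d^ru/dx^r$ along the stable path. All these functions are algebraic over $L$. So there is a least $n$ for which a nontrivial polynomial relation

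$$P(\hat x,u_0,\dots,u_n)=0$$

holds along the path. By Proposition 4.1, $n\ge1$.

Now regard $x,u_0,\dots,u_{n-1}$ as independent variables and define a field $F$ as follows.

- For $b>0$, $F$ is the algebraic closure of $F_0=\mathbb C(x,u_0,\dots,u_{n-1})$.
- For $b=0$, $F$ is the field of Puiseux series in $e^{-\nu x}$ over the algebraic closure of $\mathbb C(u_0,\dots,u_{n-1})$.

Let $\mathbb F$ be the field of Puiseux series in $\varepsilon$ over $F$. It is algebraically closed and carries the partial derivatives. The prolongation of $T_0$ is affine in $x$ and multiplies each $u_r$ by a constant. We extend it to an automorphism $\tau$ of $F$, acting on $\mathbb F$ coefficientwise. For $b=0$ we let $\tau$ act on the exponentials by $x\mapsto x/a$.

Let $\Psi=\mathrm{id}+O(\varepsilon)$ be a formal transformation of $(x,u)$. By Taylor's formula, its prolongation defines an automorphism $\Psi^*$ of $\mathbb F$. Its $n$-th prolonged coordinate $U_n$ is a fractional linear function of $u_n$, affine if $n\ge2$. It transforms the differential equation $u_n=m$ into $u_n=\Psi\cdot m$, where

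$$\Psi\cdot m=(\Psi^*)^{-1}\big(U_n|_{u_n=m}\big).$$

This is a group action on $\mathbb F\cup\{\infty\}$.

Let $\mathcal R\subset\mathbb F$ be the finite set of roots $u_n$ of $P(\hat x,\varepsilon^hu_0,\dots,\varepsilon^hu_n)$.

**Proposition 4.2.** *There is $m\in\mathcal R$ such that, for every $j$, $\Psi_j\cdot m$ is a nonzero constant multiple of an element of $\tau^j\mathcal R$.*

*Proof.* Consider the ring generated over $\mathbb C$ by $\hat x\circ T^j$, $u\circ T^j$ $(j\ge0)$ and their partial derivatives. Its elements are analytic on the positive quadrant and algebraic over $\mathbb C(k,c)$.

A nonzero element cannot vanish on the stable path. Otherwise the constant term of its minimal polynomial would vanish there, contrary to Proposition 4.1. So the fraction field $\mathcal K$ of the ring embeds in $\mathcal M$. By the minimality of $n$, so does $\mathcal K(u_1,\dots,u_{n-1})$.

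Substituting $u_r\mapsto\varepsilon^hu_r$ and expanding in $\varepsilon$ embeds the same field in $\mathbb F$. Extend this embedding to the algebraic element $u_n\in\mathcal M$, and call its image $\varepsilon^hm$.

The stable path is $T$-invariant, so the prolongation of each $T^j$ sends its jet to a zero of $P$. These are algebraic relations between $u_n$ and elements of $\mathcal K(u_1,\dots,u_{n-1})$, so the embedding preserves them. Writing $T^j_\varepsilon=T_0^j\circ\Psi_j$ and applying $(\Psi_j^*)^{-1}$ gives the assertion. □

Fix this $m$. Put $\tilde m=1/m$ if $n=1$ and $\operatorname{ord}_\varepsilon m<0$, and $\tilde m=m$ otherwise. Let $\ell=\min(\operatorname{ord}_\varepsilon\tilde m,0)$, and let $m_0$ be the coefficient of $\varepsilon^\ell$ in $\tilde m$.

Let $\Psi=\mathrm{id}+\varepsilon^NY+\cdots$, with $Y=\xi\partial_x+\zeta\partial_u$. Denote by $Y^{(r)}$ the prolongations of $Y$ and by $\zeta^{(r)}$ their $u_r$-components [9]. Passing from $m$ to $\Psi\cdot m$ changes $\tilde m$ by $\varepsilon^{\ell+N}\mathcal E(Y)$ plus terms of higher order, where

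$$\mathcal E(Y)=\begin{cases}
\zeta^{(n)}|_{u_n=m_0}-Y^{(n-1)}m_0, & \operatorname{ord}m\ge0,\\
\big(\zeta_u-n\xi_x-(n+1)u_1\xi_u\big)m_0-Y^{(n-1)}m_0, & \operatorname{ord}m<0,\ n\ge2,\\
\xi_u, & \operatorname{ord}m<0,\ n=1.
\end{cases} \tag{13}$$

**Proposition 4.3.** *If $\mathcal E(Y_l)=0$ for infinitely many $l$, then every field $Y=\xi\partial_x+\zeta\partial_u$ with $\mathcal E(Y)=0$ satisfies $\xi_u=0$.*

*Proof.* In the third case of (13) there is nothing to prove.

By (11) and (12), $\mathcal E(Y_l)$ is a constant multiple of a fixed linear differential operator applied to $f_l(x)$. The $f_l$ are linearly independent, so their Wronskians are nonzero. Hence all the coefficients of this operator vanish.

The highest derivative of $f_l$ in $\zeta^{(r)}$ is $f_l^{(r+1)}$, and its coefficient is nonzero. In the first case of (13) the coefficient of $f_l^{(n+1)}$ is thus nonzero, so this case cannot occur.

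In the second case $m_0\neq0$. If $r\ge1$ were the largest index with $\partial m_0/\partial u_r\neq0$, the coefficient of $f_l^{(r+1)}$ would be nonzero. So $m_0$ does not depend on $u_1,\dots,u_{n-1}$. Differentiating $\mathcal E(Y)=0$ with respect to $u_1$ now gives $\xi_u=0$. □

**Theorem 4.1.** *If $a$ and $\sigma$ are rational, and the problem is not the Brock–Mirman one, then $\hat c$ is differentially transcendental.*

*Proof.* We continue to suppose the contrary.

*The case $b=0$.* The coefficients of $\varepsilon^\ell$ and $\varepsilon^{\ell+1}$ in the elements of $\mathcal R$ and their reciprocals form a finite set of Puiseux series in $e^{-\nu x}$. These series have a common exponent denominator $q$ and a bounded number of negative exponents.

By Proposition 4.2, the exponents of $m_0$ lie in $a^{-j}q^{-1}\mathbb Z$ for every $j$. So $m_0$ is independent of $x$. Consequently $\mathcal E(Y_l)$ is the product of $f_l$ and a factor independent of $x$. If it is nonzero, it is a single term with the negative exponent $-a^{-l}$.

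Comparing the coefficients of $\varepsilon^{\ell+1}$ in Proposition 4.2 shows that $\sum_{l\le j}\mathcal E(Y_l)$ has a number of negative exponents bounded independently of $j$. Hence $\mathcal E(Y_l)=0$ for all large $l$. Since the fields (12) have $\xi_u\ne0$, this contradicts Proposition 4.3.

*The case $b>0$.* By the Newton–Puiseux theorem, the coefficients of all elements of $\mathcal R$ lie in a finite Galois extension $F_1$ of $F_0$. There is $i_0\geq0$ such that $F_1$ is unramified along $x+s_l=0$ for all $l>i_0$ and all $l<-i_0$.

Fix $i>i_0$ and $j>i+i_0$. Both $F_1$ and $\tau^jF_1$ are unramified along $x+s_i=0$. Choose an element $\iota$ of an inertia group of this divisor which multiplies $f_i$ by $\omega=\exp(2\pi\sqrt{-1}\,a)\neq1$. It commutes with the partial derivatives. It fixes $m$ and, by Proposition 4.2, $\Psi_j\cdot m$. It fixes $\Phi_l$ for $l\ne i$, and replaces $\Phi_i$ by $\tilde\Phi_i$, where a tilde denotes the substitution $\varepsilon\mapsto\omega\varepsilon$. Therefore $(\iota\Psi_j)\cdot m=\Psi_j\cdot m$. In other words, $m$ is fixed by

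$$\Theta_i=\Psi_{i-1}^{-1}\,\tilde\Phi_i^{-1}\Phi_i\,\Psi_{i-1}=\mathrm{id}+(1-\omega)\varepsilon Y_i+O(\varepsilon^2).$$

Thus $\mathcal E(Y_i)=0$ for all $i>i_0$. If $\sigma\ne a$, the fields (11) have $\xi_u\neq0$, and Proposition 4.3 gives a contradiction.

*The case $b>0$, $\sigma=a$.* Suppose first that $\Theta_i$ and $\Theta_{i+1}$ do not commute. Their commutator is $\mathrm{id}+\varepsilon^NY+\cdots$, with $N\ge2$ and $Y\ne0$. It fixes $m$, so $\mathcal E(Y)=0$. By homogeneity,

$$Y=u^{N(a-1)}\big(\hat\xi(x)\partial_x+u\hat\zeta(x)\partial_u\big).$$

Proposition 4.3 gives $\hat\xi=0$. All the $\Phi_l,\tilde\Phi_l$ preserve the area form $u^{-\sigma}du\wedge dx$, so $Y$ does too. This gives $(1-a)(1-N)\hat\zeta=0$. Hence $Y=0$, a contradiction.

So $\Theta_i$ and $\Theta_{i+1}$ commute. Conjugating by $T_0^i\Psi_i$, we see that $\Phi\tilde\Phi^{-1}$ commutes with $T_0^{-1}\tilde\Phi^{-1}\Phi T_0$. The first map acts on $k$ by $G_\varepsilon^{-1}\circ G_{\omega\varepsilon}$. The second acts on $y=k+c$ by $G_{\omega\varepsilon}\circ G_\varepsilon^{-1}$. Each multiplies $c$ by the $1/\sigma$-th power of the corresponding derivative.

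Let $v_+(k)\partial_k$ and $v_-(y)\partial_y$ be the formal logarithms of these two maps of one variable. Each $v_\pm(s)$ is $\varepsilon s^a$ times a power series in $\varepsilon s^{a-1}$ with nonzero constant term. As the two maps are conjugate by $G_\varepsilon$,

$$v_-(G_\varepsilon(k))=G_\varepsilon'(k)\,v_+(k). \tag{14}$$

The logarithms of the planar maps are Hamiltonian for the form $d(c^{-\sigma})\wedge dk=d(c^{-\sigma})\wedge dy$. Their Hamiltonians are $c^{-\sigma}v_+(k)$ and $c^{-\sigma}v_-(y)$. Since they commute, their Poisson bracket is a constant $C\in\mathbb C[[\varepsilon]]$:

$$v_+v_-'-v_+'v_-+\sigma^{-1}(y-k)v_+'v_-'=C\,(y-k)^\sigma .$$

The coefficients on the left are analytic across $y=k>0$, whereas $0<\sigma<1$. So $C=0$, and

$$a\,v_+(k)/v_+'(k)-k=a\,v_-(y)/v_-'(y)-y .$$

Both sides are then a constant. By homogeneity this constant is $y_*\varepsilon^{1/(1-a)}$ with $y_*\in\mathbb C$.

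The logarithmic derivative of (14) is now an identity between convergent series. Setting $\varepsilon=1$ and continuing analytically in $k$, we obtain

$$\frac{aG'(k)}{G(k)+y_*}-\frac a{k+y_*}=\frac{G''(k)}{G'(k)} .$$

Multiply by $k$ and let $k\to0$. The right side tends to $a-1$. The left side tends to $0$ if $y_*\ne0$, and to $a(a-1)$ if $y_*=0$. This contradiction completes the proof. □

## 5. THE CLASSIFICATION

**Theorem 5.1.** *Let $0<a<1$, $0<\beta<1$, $\sigma>0$ and $0\le b\le1$. The optimal feedback $\hat c$ of problem (2) satisfies an algebraic differential equation on some interval if and only if $\sigma=1$ and $b=0$.*

*Proof.* In the Brock–Mirman case $\hat c$ is linear. Otherwise, since $\hat c$ is analytic on $(0,\infty)$, an equation valid on an interval holds near the steady state. Theorems 3.1 and 4.1 exclude this. □

**Corollary 5.1.** *Assume (1) and $(\sigma,b)\neq(1,0)$.*

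(i) *The value function, the law of motion $k_j\mapsto k_{j+1}$ and the parametrization $k(t)$ of Proposition 2.1 are differentially transcendental.*

(ii) *The Taylor coefficients of $\hat c$ at the steady state satisfy no nontrivial linear recurrence with polynomial coefficients.*

(iii) *Let $\Gamma(y,c)\not\equiv0$ be analytic on a connected open set, and let $\Gamma$ and its partial derivatives generate a field of finite transcendence degree over $\mathbb C$. Then $\Gamma$ vanishes on no arc of the graph of $\hat c$.*

*Proof.* (i) We have $\hat c=(V')^{-1/\sigma}$ and $\hat c(G(k_j))=G(k_j)-k_{j+1}$. With $k_j=k(t)$ and $k_{j+1}=k(\lambda t)$, the second formula also expresses $\hat c$ through $k(t)$. So the differential algebraicity of any of the three functions would imply that of $\hat c$.

(ii) Such a recurrence yields a linear differential equation with polynomial coefficients.

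(iii) Suppose that $\Gamma$ vanishes on an arc. For some $r$, the derivative $\partial_c^r\Gamma$ vanishes on the arc while $\partial_c^{r+1}\Gamma$ does not vanish identically on it. Implicit differentiation puts $\hat c',\hat c'',\dots$ in the field generated by the restrictions of the derivatives of $\Gamma$. This field has finite transcendence degree, contrary to Theorem 5.1. □

## 6. CONCLUDING REMARKS

Theorem 5.1 has no exceptional set of parameters. It covers, for instance, logarithmic utility with any incomplete depreciation, and complete depreciation with any $\sigma\ne1$. By Corollary 5.1(iii), implicit equations in elementary functions are excluded as well. Outside the Brock–Mirman case, then, the approximations studied in [6] cannot be replaced by an exact formula of this kind.

The theorem does not exclude infinite series, or formulas involving differentially transcendental functions such as the gamma function. It is also compatible with closed form approximations of arbitrary precision, such as those proposed in [13].

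The functional forms matter. With a CES technology whose exponent is matched to that of the utility function, further explicit solutions exist [4]. We have not classified CES problems, problems with elastic labor, or stochastic problems.

Finally, Brunovský and Zákopčan note that their local theory carries over to continuous time almost unchanged. The present result does not. In continuous time, with discount rate $\varrho$ and depreciation rate $\delta$, the feedback satisfies

$$\sigma\,(k^a-\delta k-c)\,\frac{dc}{dk}=c\,(ak^{a-1}-\delta-\varrho),$$

so it is differentially algebraic for all parameters. For $\sigma=a$ it is even linear [14]. In discrete time a trace of this solvable case remains: the $x$-component of (11) vanishes for $\sigma=a$. This is why that case needed a separate argument in the proof of Theorem 4.1.
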